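# Decentralized Online Stochastic Optimization with Inaccurate Priors: Prices, Quotas and Rounds of Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an online allocation problem in which $k$ agents share $m$ budgets over $T$ periods. Requests are independent but not identically distributed, each agent sees only its own requests, and the agents can communicate at only $R$ scheduled times. They hold a prior estimate of the distributions whose total Wasserstein error is at most $W$. A single decision maker is known to achieve regret $O(\sqrt T+W)$. We show that without communication the minimax regret is $\sqrt T+W+W^{1/2}(kT)^{1/4}$, up to logarithmic factors, for any fixed $m$. For one budget and any $R$, the last term becomes $W(\sqrt{kT}/W)^{1/(R+2)}$. For $m$ budgets, we determine the corresponding tradeoff to within $m-1$ rounds. Our algorithm tracks a consumption plan computed from the prior. It randomizes the dual price so that expected consumption responds linearly to feedback, which lets the agents cancel the bias of the prior while still pooling their sampling noise.

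## 1. Introduction

Consider a firm whose requests are handled by $k$ separate agents, such as ad servers, sales channels or regional offices. In each period, one agent observes a request and chooses an action, which earns a reward and consumes $m$ shared budgets. The agents agree on a policy beforehand, using a forecast that may be wrong. Afterwards they communicate rarely or not at all.

For a single agent, Jiang, Li and Zhang (2020) showed how to use such a forecast. They convert it into a plan for the consumption of each period and run dual gradient descent on the deviation from the plan. The regret is $O(\sqrt T+W)$, where $W$ is the total Wasserstein error of the forecast, and this order is optimal. Their algorithm must see every request.

There are two classical ways to decentralize. The firm can post a common *price* for each budget. The agents' fluctuations then offset each other, but a very small forecast error can cause linear regret. Alternatively, the firm can give each agent a *quota*. Applying the result of Jiang et al. agent by agent then gives regret $O(\sqrt{kT}+W)$, which is robust but forgoes pooling. We ask whether agents can have both robustness and pooling, and how much communication this takes. To our knowledge, the optimal regret was not known even without communication.

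### 1.1 Main Results and Contributions

For $\ell\ge1$, write
$$\Phi_\ell=W^{\frac{\ell}{\ell+1}}(kT)^{\frac1{2\ell+2}}.$$
We prove that every policy with $R$ rounds of communication has worst-case regret $\tilde\Omega(\sqrt T+W+\Phi_\ell)$ with $\ell=\lceil (R+1)/m\rceil$ (Theorem 1). We give an algorithm with regret $\tilde O(\sqrt T+W+\Phi_\ell)$ with $\ell=\max\{1,(R+1)/m\}$ (Theorem 2). The bounds match whenever $R<m$ or $m$ divides $R+1$. This covers the case of no communication for every $m$, and every $R$ for a single budget. We need no finite-support, smoothness or non-degeneracy assumption.

For illustration, take $W=\sqrt T$, an error that does not affect the order of the centralized regret. Quotas guarantee $k^{1/2}\sqrt T$. The optimal regret without communication is $k^{1/4}\sqrt T$. For a single budget, one round lowers it to $k^{1/6}\sqrt T$ and two rounds lower it to $k^{1/8}\sqrt T$.

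Our starting point is the key observation of Jiang et al. Once each period is centered at its planned consumption, all periods share a dual minimizer, so price feedback controls consumption up to the Wasserstein error. Applied separately by each agent, this leaves a residual of order $\sqrt{T/k}$ per agent, and the residuals may all have the same sign. We therefore build the plan for a *randomized* price, under which expected consumption is exactly linear in a control variable. The bias that an agent passes to the others is then proportional to its own forecast error. An agent turns to gradient descent only when its error is large enough to pay for the residual.

We also show that, unlike a central decision maker, agents who cannot communicate cannot adapt to an unknown $W$ (Proposition 2).

### 1.2 Other Related Literature

The model of Jiang et al. (2020) has been developed mainly by replacing the prior with samples. Balseiro et al. (2023) show that one sample per period suffices for a single budget, with robustness to Wasserstein errors. Ghuge et al. (2025), Feng et al. (2026) and Faw et al. (2026) treat multiple resources, and Yang et al. (2026) treat welfare objectives. These papers do not restrict the flow of information between decisions. Policies that re-optimize infrequently are known for random-order and stationary arrivals (Agrawal et al. 2014, Bumpensanti and Wang 2020).

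The comparison of prices and quantities goes back to Weitzman (1974), and Roberts and Spence (1976) propose hybrids of the two. Decentralized allocation appears in stateless ad serving (Vee et al. 2010), airline alliances (Topaloglu 2012) and multi-channel bidding (Deng et al. 2023). Our lower bound applies to all decentralized policies, not only to a given family of instruments.

Several of our tools are borrowed. Linear self-adjusting controls were used by Jasin (2014) for smooth demand models. Smoothing a nonlinearity by noise is known in control as dither (Zames and Shneydor 1976), and we smooth over a ball as in Flaxman et al. (2005). The log-determinant argument follows Hazan et al. (2007), and scheduling updates by determinants follows Abbasi-Yadkori et al. (2011).

## 2. Problem Formulation

### 2.1 Requests, Prior Estimates, and Assumptions

Given requests $\theta_1,\dots,\theta_T$ and budgets $c\in\mathbb R_+^m$, the hindsight optimum is
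$$\mathrm{OPT}=\max\Big\{\sum_t f(x_t;\theta_t):\ \sum_t g(x_t;\theta_t)\le c,\ x_t\in\mathcal X\Big\}.$$

**Assumption 1.**

- (a) $\mathcal X$ is compact, $f$ and $g$ are continuous in $x$, $|f|\le1$, and $g\in[0,1]^m$.
- (b) There is a null action with zero reward and zero consumption.
- (c) For a constant $q\ge1$, we have $f(x;\theta)\le q\,g_i(x;\theta)$ whenever $g_i(x;\theta)>0$.
- (d) The requests $\theta_t\sim\mathcal P_t$ are independent.

Following Jiang et al., the distance between two requests is
$$\rho(\theta,\theta')=\sup_x\|(f,g)(x;\theta)-(f,g)(x;\theta')\|_\infty .$$
The agents know prior estimates $\hat{\mathcal P}_t$. Let $w_t$ be the 1-Wasserstein distance between $\mathcal P_t$ and $\hat{\mathcal P}_t$ under $\rho$.

We write $\mathcal P\varphi$ for the expectation of $\varphi(\theta)$ under $\mathcal P$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|v\|_A^2=v^\top Av$. All optimizers are selected measurably.

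### 2.2 Decentralized Policies and Examples

The periods are partitioned into known nonempty sets $\mathcal T_1,\dots,\mathcal T_k$ of sizes $n_1,\dots,n_k$. Period $t$ belongs to agent $j(t)$. A policy with $R$ rounds fixes a schedule $\mathcal S\subset\{1,\dots,T-1\}$ with $|\mathcal S|\le R$, which may depend on the prior. At the end of each period in $\mathcal S$, the agents may share everything they know.

In period $t$, agent $j(t)$ proposes an action. It may use its own requests up to and including $\theta_t$, the information from earlier rounds, and shared or private randomness. The proposal is executed if the remaining budgets allow it, and otherwise the null action is taken. We write $f_t$ and $g_t$ for the reward and consumption of the *proposal*, and $\mathrm{ALG}$ for the total reward collected.

**Centralized control.** For $k=1$, we recover the setting of Jiang et al.

**Static and batched policies.** For $k=T$, the decision rules cannot react to anything between rounds. The case $R=0$ gives static policies, and $R>0$ gives policies that are updated $R$ times.

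### 2.3 Performance Measure

The regret of a policy $\pi$ is
$$\mathrm{Reg}(\pi)=\sup\Big\{\mathbb E[\mathrm{OPT}-\mathrm{ALG}]:\ \sum_tw_t\le W\Big\}.$$
The minimax regret $\mathrm{Reg}^*$ is the supremum of $\inf_\pi\mathrm{Reg}(\pi)$ over instances, priors and partitions with given $(T,W,k,R,m,q)$. Hidden constants depend polynomially on $m$ and $q$, and tildes hide powers of $\log T$.

## 3. Randomized Prices and the Budget Plan

### 3.1 Dual Upper Bound

For any price $y\in\mathbb R^m$, let $x(y;\theta)$ attain
$$h(y;\theta)=\max_{x\in\mathcal X}\{f(x;\theta)-y^\top g(x;\theta)\}.$$
Let $\hat h_t(y)=\hat{\mathcal P}_th(y;\cdot)$ and $\Omega=[0,q]^m$.

**Lemma 1.** *Suppose $p\in\Omega$ and $\Gamma\in\mathbb R^m$ satisfy*
$$(y-p)^\top(\Gamma-c)\le0\quad\text{for all }y\in\Omega.\tag{1}$$
*If $\sum_t w_t\le W$, then every policy satisfies*
$$\mathbb E[\mathrm{OPT}-\mathrm{ALG}]\le\sum_t\big(\hat h_t(p)-\mathbb E[f_t-p^\top g_t]\big)+q\,\mathbb E\Big\|\sum_tg_t-\Gamma\Big\|_1+(1+mq)W+mq .$$

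The agents therefore have two tasks. Their actions should be nearly optimal at the price $p$, and their *total* consumption should be close to $\Gamma$.

### 3.2 A One-Period Rule

Fix a period $t$, a price $p\in\Omega$ and a symmetric matrix $S\succ0$ with $\|S\|\le2$. Let $z$ be uniform on the unit ball of $\mathbb R^m$, and let $\bar g_t(y)=\hat{\mathcal P}_t\,g(x(y;\cdot);\cdot)$. Define
$$\gamma_t=\mathbb E\,\bar g_t(p+Sz),\qquad H_t=-\mathbb E[\bar g_t(p+Sz)z^\top]S^{-1}.\tag{2}$$

Call $d\in\mathbb R^m$ *admissible* if $\|S^{-1}d\|\le1$. The *randomized price rule* with control $d$ draws $z$ from the ball with density $1+z^\top S^{-1}d$ relative to the uniform law, and plays $x(p+Sz;\theta)$. Given $\theta$, let $\psi(\theta)$ be its expected consumption and $\varphi(\theta)$ its expected value of $f-p^\top g$. Put $C=6m^2(q+3)$.

**Lemma 2.** *The matrix $H_t$ is symmetric positive semidefinite, and $\|H_tS\|\le\sqrt m$. For every admissible $d$:*

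- *(a) $\hat{\mathcal P}_t\psi=\gamma_t-H_td$.*
- *(b) $\hat{\mathcal P}_t\varphi\ge\hat h_t(p)-2\,\mathrm{tr}(S^2H_t)$.*
- *(c) The maps $S\psi$ and $\varphi$ are $C$-Lipschitz with respect to $\rho$.*

Part (a) is an exact linear response, even when the prior has atoms. Parts (b) and (c) show that more randomization costs reward but reduces the sensitivity to forecast errors.

We next add a surcharge $y$ with $\|y\|\le1$. Extend $f$ and $g$ to lotteries $\sigma$ over $\mathcal X$ by taking expectations. The *guided rule* draws its action from a lottery that minimizes
$$y^\top g(\sigma;\theta)+\|S(g(\sigma;\theta)-\psi(\theta))\|+\big(\varphi(\theta)-f(\sigma;\theta)+p^\top g(\sigma;\theta)\big)^+.\tag{3}$$
For $y=0$, the randomized price rule itself is a minimizer, and we use it. Put $\Lambda=5C$.

**Lemma 3.** *Apply the guided rule to $\theta_t\sim\mathcal P_t$. Let*
$$\mu=\mathbb Eg_t-(\gamma_t-H_td),\qquad \lambda=\big(\hat{\mathcal P}_t\varphi-\mathbb E[f_t-p^\top g_t]\big)^+ .$$
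*Then $y^\top\mu+\|S\mu\|+\lambda\le\Lambda w_t$.*

This is our form of the shared-minimizer property of Jiang et al. Up to the Wasserstein error, expected consumption cannot exceed the plan in the direction of the surcharge.

### 3.3 The Plan and the Schedule

Fix $\delta\in[k^{-1/2},1]$. Set $L=\log(2mT)$, $\ell=\max\{1,(R+1)/m\}$, $\beta=(\sqrt2/\delta)^{1/\ell}$, and
$$\tau_j=16m\delta\sqrt{n_jL},\qquad \tau=16m\delta\sqrt{kTL}+56\Lambda(R+1)\beta W.\tag{4}$$
Note that $\tau\ge\sum_j\tau_j$ and $\tau\ge16m\sqrt{TL}$.

Given $p\in\Omega$, define by backward recursion in $t$
$$A_{j,t}=\delta^{-2}I+\frac1{\tau_j}\sum_{s>t,\ s\in\mathcal T_j}H_s,\qquad B_t=I+\frac1\tau\sum_{s>t}H_s,$$
$$A_t=A_{j(t),t},\qquad \Pi_t=\delta^{-2}A_t^{-1},\qquad S_t=\big(A_t^{-1}+B_t^{-1}+\Pi_tB_t^{-1}\Pi_t\big)^{1/2}.\tag{5}$$
Here $(\gamma_t,H_t)$ is given by (2) with $S=S_t$. Since $\Pi_t\preceq I\preceq B_t$, we have $\|S_t\|\le2$.

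The matrix $A_{j,t}$ measures how far agent $j$ can adjust its own consumption after period $t$, and $B_t$ measures the same for the whole team. The matrix $\Pi_t$ is the share of a deviation that the agent will pass to the team. Prices are randomized most in the directions where little adjustment remains possible.

To define the schedule, let $K_t=B_t^{-1}+\delta^2I$ and $t_0=T$. Let $t_{r+1}$ be the largest $t\in[1,t_r)$ with $K_{t_r}\not\preceq\beta^2K_t$, and stop if there is none. Put $\mathcal S=\{t_1,t_2,\dots\}$, and let $\nu(t)$ be the smallest element of $\mathcal S\cup\{T\}$ that is at least $t$.

**Proposition 1.** *There is $p\in\Omega$ such that $\Gamma=\sum_t\gamma_t$ satisfies (1). Moreover:*

- *(a) $\sum_t\mathrm{tr}(S_t^2H_t)\le16m\tau L$.*
- *(b) $|\mathcal S|\le R$, and $K_{\nu(t)}\preceq\beta^2K_t$ for every $t\ge1$.*

We fix such a $p$ from now on.

## 4. Limited Communication: Lower Bound, Algorithm and Analysis

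### 4.1 Regret Lower Bound

**Theorem 1.** *Let $T\ge2(R+m)$, $0\le W\le T$ and $\ell=\lceil(R+1)/m\rceil$. Then*
$$\mathrm{Reg}^*=\Omega\Big(\sqrt T+W+\frac{\Phi_\ell}{(\log16T)^{1/4}}\Big).$$

The first two terms are known for centralized policies (Arlotto and Gurvich 2019, Jiang et al. 2020). To see where the third comes from, suppose rewards lie at distance $\Delta$ on either side of the optimal price. A forecast error $W$ can push $W/(2\Delta)$ requests across the price. Spread over $k$ agents, this shift is hidden in each agent's own fluctuations. The agents must either tolerate it, or react to their fluctuations at a total cost of about $\Delta\sqrt{kT}$. A round of communication resolves this dilemma for only one resource and one scale $\Delta$.

### 4.2 Main Algorithm

**Algorithm 1 (Decentralized plan tracking).**

Start with a common control $u=0$. Each agent $j$ starts in *linear mode*, with a private control $v^j=0$ and a surcharge $y^j=0$. For $t=1,\dots,T$, with $j=j(t)$:

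1. Propose an action by the guided rule (3), with matrix $S_t$, control $d_t=v^j+u$ and surcharge $y^j$. Compute the deviation $e_t=g_t-(\gamma_t-H_td_t)$.
2. If agent $j$ is in linear mode, set $M_t=\Pi_t$ and update
$$v^j\leftarrow v^j+\tau_j^{-1}A_t^{-1}e_t .$$
If now $\|v^j\|_{A_t}>1/4$, the agent is in *descent mode* in all its later periods.
3. If instead agent $j$ began the period in descent mode, set $M_t=I$. Replace $y^j$ by the projection of $y^j+\delta e_t/\sqrt{mn_j}$ onto $\{y:\|y\|\le\delta\}$.
4. If $t\in\mathcal S$, each agent broadcasts the sum of its vectors $M_se_s$ since the previous round. All agents update
$$u\leftarrow u+\tau^{-1}B_t^{-1}\sum_{s:\,\nu(s)=t}M_se_s .$$
If now $\|u\|_{B_t}>1/2$, they reset $u$ to $0$.

Step 3 is the informative gradient descent of Jiang et al., confined to a small ball. Each agent sends only $m$ numbers per round, and the agents need not know how the error is divided among them.

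### 4.3 Regret Analysis

**Theorem 2.** *Under Assumption 1, Algorithm 1 uses at most $R$ rounds and has regret*
$$O\big(\delta\sqrt{kT}\,L^{3/2}+(R+1)L\,W\delta^{-1/\ell}\big),\qquad \ell=\max\{1,(R+1)/m\}.$$
*If $\delta$ is the point of $[k^{-1/2},1]$ nearest to $(W/\sqrt{kT})^{\ell/(\ell+1)}$, the regret is*
$$O\big((R+1)L^{3/2}(\sqrt T+W+\Phi_\ell)\big).$$

When $\ell\ge\log T$, we have $\Phi_\ell=O(1+W)$. It is thus enough to use at most $\lceil m\log T\rceil$ rounds, which makes the factor $R+1$ logarithmic. Combining the two theorems gives our main conclusion.

**Corollary 1.** *Under the conditions of Theorem 1, if $R<m$ or $m$ divides $R+1$, then*
$$\mathrm{Reg}^*=\tilde\Theta\big(\sqrt T+W+\Phi_{\lceil (R+1)/m\rceil}\big).$$
*In all other cases, this order is a lower bound, and it is attained with at most $m-1$ additional rounds.*

## 5. Extensions and Discussions

### 5.1 Unknown Forecast Error

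The centralized algorithm of Jiang et al. does not need to know $W$. Without communication, accuracy under a correct prior must be traded against robustness.

**Proposition 2.** *Let $R=0$ and $T\ge2m$.*

*(a) Omit the second term of $\tau$ in (4). Then Algorithm 1 has regret $O(\delta\sqrt{kT}L^{3/2}+W/\delta)$ for all $W$ simultaneously.*

*(b) There is $V\ge\sqrt{kT}/(12m\sqrt{\log16T})$, with $V=\Omega(T)$ when $k=T$, that has the following property. For each $D\in[\sqrt T,V/256]$, there is an instance on which every policy with regret at most $D$ at $W=0$ has regret at least $WV/(1024D)-2D$ at every $W\le D$.*

Thus the product of the regret under a correct prior and the sensitivity to $W$ must be about $\sqrt{kT}$, as in part (a). In particular, a static policy with regret $O(\sqrt T)$ under the prior can suffer linear regret already at $W=O(\sqrt T)$. The corresponding result of Jiang et al. uses $W$ of order $T^{3/4}$.

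### 5.2 The Number of Rounds Needed

Let $W=\sqrt T$ and $k\ge T^a$ for a constant $a>0$. By Theorems 1 and 2, order $\log T/\log\log T$ rounds per resource are necessary and sufficient to come within logarithmic factors of the centralized regret.

For $k=T$, this is a statement about batched policies. With $R$ updates, the batched algorithm of Jiang et al. guarantees $O(T/\sqrt R+W)$. Algorithm 1 achieves $\tilde O(\sqrt T+W)$ with $O(m\log T)$ updates.

### 5.3 Scope of the Results

The lower bound concerns schedules fixed in advance. It does not cover communication triggered by an agent's observations. The price in Proposition 1 is a fixed point in dimension $m$. It can be located by bisection when $m=1$, but we make no claim of polynomial running time in $m$. We have not determined the exact logarithmic factors.

## Appendix A. Proofs of Section 3

Comparing the two maximization problems gives
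$$|h(y;\theta)-h(y;\theta')|\le(1+\|y\|_1)\rho(\theta,\theta').\tag{6}$$
The function $h(\cdot;\theta)$ is convex and Lipschitz, with subgradient $-g(x(y;\theta);\theta)$. Hence $-\bar g_t$ is a subgradient of $\hat h_t$. These subgradients are gradients for almost every $y$.

### A.1 Proof of Lemma 1

If proposal $t$ is refused, then some resource $i$ has $g_{ti}>0$ and $\sum_{s\le t}g_{si}>c_i$. The lost reward is at most $qg_{ti}$. For fixed $i$, the sum of $g_{ti}$ over such periods is at most $(\sum_tg_{ti}-c_i)^++1$. With $Z=\sum_tg_t-\Gamma$, we get
$$\mathrm{ALG}\ge\sum_tf_t+\min_{y\in\Omega}y^\top(c-\Gamma-Z)-mq\ge p^\top c+\sum_t(f_t-p^\top g_t)-q\|Z\|_1-mq .$$
The second step uses (1) and $\|y-p\|_\infty\le q$.

By weak duality and (6), $\mathbb E\,\mathrm{OPT}\le p^\top c+\sum_t\hat h_t(p)+(1+mq)W$. Subtracting proves the lemma. ∎

### A.2 Proof of Lemma 2

Let $\phi(z)=\hat h_t(p+Sz)$, so that $SH_tS=\mathbb E[\nabla\phi(z)z^\top]$. If $\phi$ is smooth, integration by parts gives
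$$\mathbb E[\nabla\phi(z)z^\top]=\tfrac12\mathbb E[(1-\|z\|^2)\nabla^2\phi(z)],$$
which is symmetric positive semidefinite. The general case follows by mollification and dominated convergence. The bound $\|H_tS\|\le\sqrt m$ and part (a) are immediate from (2).

Write $\pi(z)=1+a^\top z\in[0,2]$, where $a=S^{-1}d$. For part (b), we have $\hat{\mathcal P}_t\varphi=\mathbb E[\pi(\phi-z^\top\nabla\phi)]$. By convexity, $\phi(0)-\phi(z)+z^\top\nabla\phi(z)\ge0$ and $\mathbb E\phi(z)\ge\phi(0)$. Therefore
$$\hat h_t(p)-\hat{\mathcal P}_t\varphi\le2\,\mathbb E[\phi(0)-\phi(z)+z^\top\nabla\phi(z)]\le2\,\mathrm{tr}(SH_tS).$$

For part (c), let $\chi(z)=h(p+Sz;\theta)-h(p+Sz;\theta')$. By (6), $|\chi|\le\eta:=m(q+3)\rho(\theta,\theta')$ on the unit ball. Also,
$$S(\psi(\theta)-\psi(\theta'))=-\mathbb E[\pi\nabla\chi],\qquad \varphi(\theta)-\varphi(\theta')=\mathbb E[\pi(\chi-z^\top\nabla\chi)].$$
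For a smooth vector field $F$, the divergence theorem gives
$$\mathbb E[F^\top\nabla\chi]=m\,\mathbb E_{\rm sphere}[\chi F^\top z]-\mathbb E[\chi\operatorname{div}F].$$
Taking $F=\pi\xi$ for a unit vector $\xi$ shows that $\|\mathbb E[\pi\nabla\chi]\|\le(2m+1)\eta$. Taking $F=\pi z$ shows that $|\mathbb E[\pi z^\top\nabla\chi]|\le(4m+1)\eta$. Finally, $|\mathbb E[\pi\chi]|\le\eta$. Both differences are thus at most $6m\eta=C\rho(\theta,\theta')$. ∎

### A.3 Proof of Lemma 3

Let $J(\theta)$ be the minimum of (3). By Lemma 2(c), for each fixed lottery, (3) is Lipschitz in $\theta$ with constant $3\sqrt m+1+mq+2C\le3C$. So $J$ is $3C$-Lipschitz. The lottery of the randomized price rule shows that $J(\theta)\le y^\top\psi(\theta)$. Hence
$$\mathcal P_tJ\le y^\top\hat{\mathcal P}_t\psi+3Cw_t .$$
On the other hand, Jensen's inequality and Lemma 2(a),(c) give
$$\mathcal P_tJ\ge y^\top\mathbb Eg_t+\|S(\mathbb Eg_t-\mathcal P_t\psi)\|+\big(\mathcal P_t\varphi-\mathbb E[f_t-p^\top g_t]\big)^+\ge y^\top\mathbb Eg_t+\|S\mu\|+\lambda-2Cw_t .$$
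Since $\mu=\mathbb Eg_t-\hat{\mathcal P}_t\psi$, the claim follows. ∎

### A.4 Proof of Proposition 1

Substitute $y=p+Sz$ in (2). The expectations become integrals of the fixed bounded function $\bar g_t$ against kernels that are $L^1$-continuous in $(p,S)$ for $S\succ0$. By backward induction, $\Gamma(p)$ is continuous. Brouwer's theorem gives a fixed point of $p\mapsto\mathrm{proj}_\Omega(p+\Gamma(p)-c)$, and this point satisfies (1).

**Part (a).** Let $j=j(t)$. If $QQ^\top\preceq S_t^2$, then
$$\|Q^\top H_tQ\|\le\|Q\|\,\|H_tS_t\|\,\|S_t^{-1}Q\|\le\sqrt m\,\|Q\|.$$
Taking $Q=A_t^{-1/2}$ and $Q=B_t^{-1/2}$ gives
$$H_t\preceq\delta\sqrt m\,A_t\preceq\tau_jA_t,\qquad H_t\preceq\sqrt m\,B_t\preceq\tau B_t .\tag{7}$$

Also $\|H_t\|\le\sqrt m\|S_t^{-1}\|\le\sqrt m\min\{\|A_t\|,\|B_t\|\}^{1/2}$. So for $Y_t=\delta^2A_{j,t}$ and for $Y_t=B_t$, we have $\|Y_{t-1}\|\le\|Y_t\|+\|Y_t\|^{1/2}$. Both sequences therefore satisfy
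$$Y_T=I,\qquad Y_t\preceq Y_{t-1}\preceq2Y_t,\qquad Y_0\preceq(1+T)^2I.\tag{8}$$

We claim that $G_t=I+\frac1{2\tau}\sum_{s>t}\Pi_sH_s\Pi_s$ satisfies $G_t\preceq B_t$ and (8). For $0\preceq X\preceq I$, we have $I-(I+X)^{-1}\succeq X/2$. With (7), this gives, for $s\in\mathcal T_j$,
$$\Pi_sH_s\Pi_s\preceq2\tau_j\delta^{-4}\big(A_{j,s}^{-1}-A_{j,s-1}^{-1}\big).$$
Telescoping,
$$\sum_{s>t,\,s\in\mathcal T_j}\Pi_sH_s\Pi_s\preceq2\tau_j\delta^{-4}(\delta^2I-A_{j,t}^{-1})\preceq2\tau_j(A_{j,t}-\delta^{-2}I)=2\sum_{s>t,\,s\in\mathcal T_j}H_s .$$
Summing over $j$ gives $G_t\preceq B_t$. Furthermore, (7) gives $\Pi_tH_t\Pi_t\preceq(\sqrt m/\delta)I\preceq\tau I$, because $\delta\ge T^{-1/2}$. This proves the claim.

Since $x\le2\log(1+x)$ on $[0,1]$, any sequence satisfying (8) has
$$\sum_t\mathrm{tr}\big(Y_t^{-1}(Y_{t-1}-Y_t)\big)\le2\log\det Y_0\le4mL .$$
Apply this to the three terms of $S_t^2$ in (5), using $B_t^{-1}\preceq G_t^{-1}$ in the third. We obtain
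$$\sum_t\mathrm{tr}(S_t^2H_t)\le4mL\Big(\sum_j\tau_j+\tau+2\tau\Big)\le16m\tau L.$$

**Part (b).** The inequality $K_{\nu(t)}\preceq\beta^2K_t$ holds by construction. The matrices $K_t$ are nondecreasing in $t$, and $\delta^2I\preceq K_t\preceq2I$. If $\ell=1$, the schedule is therefore empty.

Otherwise, each step of the construction divides the determinant by more than $\beta^2$. The total ratio is at most $(2/\delta^2)^m=\beta^{2(R+1)}$, so there are at most $R$ steps. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 1

We use requests with $x\in[0,1]$ that earn $rx$ and consume $x$ units of one resource, where $r\in[0,1]$. Unused periods have zero reward and zero consumption. Periods are assigned to the agents cyclically.

**The terms $\sqrt T$ and $W$.** Take one resource with budget $N=\lfloor T/2\rfloor$. The first $N$ requests have $r=1/2$, and $X$ denotes their total consumption.

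Suppose the next $N$ rewards are fair coins in $\{0,1\}$, with sum $\Sigma$. The regret is at least $\frac12\mathbb E|N-X-\Sigma|=\Omega(\sqrt T)$, since $\Sigma$ is independent of $X$.

Suppose instead that the prior sets these $N$ rewards to $1/2$. If in truth they all equal $1/2+a$, with $a=W/(2T)$, the regret is at least $a\mathbb EX$. If they all equal $1/2-a$, it is at least $a(N-\mathbb EX)$. One of these is $\Omega(W)$.

**The main instance.** Assume $W>0$, and set
$$N=\Big\lfloor\frac T{2m\ell}\Big\rfloor,\qquad n=\Big\lceil\frac Nk\Big\rceil,\qquad b=2\sqrt{n\log(16n)},\qquad V=\frac Nb .$$
Since $N\ge T/(4m\ell)$, $n\le2\max\{1,N/k\}$ and $k\le T$, we have
$$V\ge\frac{\sqrt{kT}}{12m\ell\sqrt{\log16T}}.\tag{9}$$

For a parameter $\alpha\ge1$, let $\Delta_l=\frac12\alpha^{l-\ell-1}$ for $l=1,\dots,\ell+1$. Assume for now that
$$4W\le\Delta_1V.\tag{10}$$

The resources are requested one after another, and each has budget $3\ell N/2$. A resource first receives $\ell$ blocks of $N$ requests. Under the prior, rewards in block $l$ are $\frac12\pm\Delta_l$ with equal probabilities. The resource then receives $\ell N$ requests with reward $1$.

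Fix a policy. There are $m\ell>R$ blocks, so some block contains no period of $\mathcal S$. Let it be block $l$ of its resource. Define $\mathcal P$ by raising the probability of the higher reward in this block to $\frac12+\epsilon$, where $\epsilon=W/(2N\Delta_l)$. Then $\sum_tw_t=W$. By (10), $8\epsilon b\le1$, and in particular $\epsilon\le1/(16\sqrt n)$.

Regret is additive over resources and nonnegative on each, so we consider only this resource.

**Regret as a loss.** For $t$ in the resource's $\ell$ blocks, let $\chi_t$ indicate the higher reward and let $\Delta_{(t)}$ be the gap of its block. No proposal is refused in these blocks. Put $a_t=\chi_t-x_t$, $X=\sum_tx_t$, and
$$\mathcal L=\sum_t\Delta_{(t)}|a_t|+\tfrac12|X-\ell N/2| .$$
The blocks earn $X/2+\sum_t\Delta_{(t)}(\chi_t-|a_t|)$. The remaining requests earn at most $\ell N-(X-\ell N/2)^+$, and this amount is attainable. The best total reward given the $x_t$ is thus
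$$\tfrac54\ell N+\sum_t\Delta_{(t)}\chi_t-\mathcal L .$$

Under either distribution, the choice $x_t=\chi_t/(2\Pr(\chi_t=1))$ has $\mathbb E\mathcal L\le W/2+\sqrt T/4$. The term $W/2$ is absent under the prior.

Let $\mathcal L_0$ and $\mathcal L_1$ be the policy's expected losses under $\hat{\mathcal P}$ and $\mathcal P$. Its two regrets are at least
$$\mathcal L_0-\sqrt T/4\qquad\text{and}\qquad\mathcal L_1-W/2-\sqrt T/4 .\tag{11}$$

**What one agent can detect.** Let $t$ lie in the chosen block. Then $a_t$ depends only on requests before the block, on the random seeds, and on $n'\le n$ requests in the block. The likelihood ratio of the latter is $Q=\prod_{i\le n'}(1+2\epsilon\xi_i)$, where the $\xi_i$ are fair signs under the prior.

On the event $\{|\sum_i\xi_i|\le b\}$, we have
$$|\log Q|\le4n\epsilon^2+4\epsilon b\le8\epsilon b\le1,$$
and so $|Q-1|\le16\epsilon b$.

By Hoeffding's inequality, the complementary event has prior probability at most $2(16n)^{-2}$. Also $\mathbb E_{\hat{\mathcal P}}(Q-1)^2\le(1+4\epsilon^2)^n-1\le8n\epsilon^2$. Applying the Cauchy–Schwarz inequality on that event gives
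$$\mathbb E_{\mathcal P}a_t-\mathbb E_{\hat{\mathcal P}}a_t=\mathbb E_{\hat{\mathcal P}}[a_t(Q-1)]\le16\epsilon b\,\mathbb E_{\hat{\mathcal P}}|a_t|+\epsilon/4 .\tag{12}$$

**Conclusion.** Consider the identity
$$\sum_t\chi_t-\ell N/2=\sum_ta_t+(X-\ell N/2),$$
and subtract its expectation under $\hat{\mathcal P}$ from its expectation under $\mathcal P$.

The left side gives $N\epsilon$. Earlier blocks contribute zero. The later blocks and the last term together have absolute value at most $\mathcal L/\Delta_{l+1}$ on every path. Using (12) for the chosen block,
$$N\epsilon\le\frac{16\epsilon b\,\mathcal L_0}{\Delta_l}+\frac{N\epsilon}4+\frac{\mathcal L_0+\mathcal L_1}{\Delta_{l+1}} .$$
Since $N\epsilon\Delta_{l+1}=\alpha W/2$ and $\Delta_l\ge\Delta_1$, it follows that
$$\frac34\le\frac{16\mathcal L_0}{\Delta_1V}+\frac{2(\mathcal L_0+\mathcal L_1)}{\alpha W}.\tag{13}$$

Take $\alpha=(V/(8W))^{1/(\ell+1)}$. If $\alpha\ge1$, then $\Delta_1V=4\alpha W$, so (10) holds, and (13) gives $\max\{\mathcal L_0,\mathcal L_1\}\ge3\alpha W/32$. By (11) and the first part of the proof, $\mathrm{Reg}^*=\Omega(\alpha W)$. If $\alpha<1$, the same conclusion follows from $\mathrm{Reg}^*=\Omega(W)$.

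Finally, (9) and $\ell^{1/(\ell+1)}\le2$ give $\alpha W=\Omega(\Phi_\ell/(\log16T)^{1/4})$. ∎

### B.2 Proof of Theorem 2

Let $v_t,u_t,y_t$ be the values of $v^{j(t)},u,y^{j(t)}$ used in period $t$. Let $W_j=\sum_{t\in\mathcal T_j}w_t$. We use repeatedly that $A_{j,t}$ and $B_t$ are nonincreasing in $t$.

**Admissibility.** We show by induction that $\|v_t\|_{A_t}\le1/2$ and $\|u_t\|_{B_t}\le1/2$. By (5), these bounds imply $\|S_t^{-1}d_t\|\le1$. Lemma 2(a) then gives $\gamma_t-H_td_t\in[0,1]^m$, so $\|e_t\|\le\sqrt m$.

An update of $v^j$ starts from $A_t$-norm at most $1/4$ and adds at most $\delta\sqrt m/\tau_j\le1/4$. Step 4 enforces the bound on $u$. This completes the induction.

**A good event.** Write $e_t=\mu_t+\zeta_t$, where $\mu_t$ is the conditional mean given everything before period $t$. Then $\zeta_t$ is $g_t$ minus its conditional mean, so $\|\zeta_t\|\le\sqrt m$. By independence, Lemma 3 applies conditionally and gives
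$$y_t^\top\mu_t+\|S_t\mu_t\|+\lambda_t\le\Lambda w_t,\tag{14}$$
where $\lambda_t$ is the conditional version of $\lambda$.

Consider predictable matrices $Q_s$ with at most $m$ rows and $\|Q_s\|\le a$, indexed by a fixed set of at most $n$ periods. Azuma's inequality in each coordinate gives
$$\Pr\Big(\Big\|\sum_sQ_s\zeta_s\Big\|>2ma\sqrt{nL}\Big)\le2me^{-2L}\le\frac1{2T^2}.$$

Let $I_t$ and $J_t$ be the linear-mode and descent-mode periods of agent $j=j(t)$ up to time $t$. By a union bound, the following hold with probability at least $1-2/T$. For every $t$,
$$\max\Big\{\Big\|\sum_{s\in I_t}A_t^{1/2}A_s^{-1}\zeta_s\Big\|,\ \ \delta\Big\|\sum_{s\in J_t}\zeta_s\Big\|,\ \ \Big|\sum_{s\in J_t}y_s^\top\zeta_s\Big|\Big\}\le\frac{\tau_j}8.\tag{15}$$
For every $t\in\mathcal S\cup\{T\}$,
$$\Big\|\sum_{s\le t}B_t^{1/2}B_{\nu(s)}^{-1}M_s\zeta_s\Big\|\le\frac\tau8.\tag{16}$$
Here we used $a=\delta$ in (15) and $a=1$ in (16). We work on this event until the last step.

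**Bound I: each agent.** In linear mode $y_t=0$, so (14) gives $\|S_t\mu_t\|+\lambda_t\le\Lambda w_t$. Suppose agent $j$ leaves linear mode after period $t$. Since $A_s^{-1}\preceq S_s^2$, (15) gives
$$\frac{\tau_j}4<\Big\|\sum_{s\in I_t}A_t^{1/2}A_s^{-1}e_s\Big\|\le\Lambda W_j+\frac{\tau_j}8 .$$
Hence every agent that enters descent mode has $\tau_j\le8\Lambda W_j$.

For such an agent, we use the standard gradient descent inequality (Zinkevich 2003). With $\eta=\delta/\sqrt{mn_j}$, telescoping $\|y_s-y\|^2$ and maximizing over $\|y\|\le\delta$ gives
$$\delta\Big\|\sum_{s\in J_t}e_s\Big\|-\sum_{s\in J_t}y_s^\top e_s\le\frac{\delta^2}{2\eta}+\frac{\eta mn_j}2=\delta\sqrt{mn_j}\le\frac{\tau_j}8 .$$
Sum (14) over $J_t$, and apply this inequality and (15). For every $t\in\mathcal T_j$,
$$\delta\Big\|\sum_{s\in J_t}\mu_s\Big\|+\sum_{s\in J_t}\big(\|S_s\mu_s\|+\lambda_s\big)\le\Lambda W_j+\frac{3\tau_j}8\le4\Lambda W_j.\tag{17}$$
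Adding both modes and all agents,
$$\sum_t\big(\|S_t\mu_t\|+\lambda_t\big)\le5\Lambda W.\tag{18}$$

**Bound II: the team.** For $t\in\mathcal S\cup\{T\}$, let $E=\{s:\nu(s)=t\}$, with first period $s_0$. Proposition 1(b) gives $B_t^{-1}\preceq\beta^2(B_{s_0}^{-1}+\delta^2I)$. Also $B_{s_0}^{-1}\preceq B_s^{-1}$ for $s\in E$. Therefore
$$\Big\|\sum_{s\in E}M_s\mu_s\Big\|_{B_t^{-1}}\le\beta\Big(\sum_{s\in E}\|M_s\mu_s\|_{B_s^{-1}}+\delta\Big\|\sum_{s\in E}M_s\mu_s\Big\|\Big)\le14\Lambda\beta W.\tag{19}$$
The last step combines three estimates.

- In both modes, $M_sB_s^{-1}M_s\preceq S_s^2$ by (5). So the first sum is at most $5\Lambda W$ by (18).
- Since $\delta^2\Pi_s^2\preceq A_s^{-1}\preceq S_s^2$, linear-mode periods contribute at most $\Lambda W$ to the second term.
- An agent's descent-mode periods in $E$ form the difference of two prefixes covered by (17). They contribute at most $8\Lambda W_j$ to the second term.

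Define $U_t=\sum_{s\le t}B_t^{1/2}B_{\nu(s)}^{-1}M_se_s$. There are at most $R+1$ sets $E$, and $\|B_t^{1/2}B_{\nu(s)}^{-1/2}\|\le1$ for $s\le t$. So (16), (19) and (4) give
$$\|U_t\|\le\frac\tau8+14\Lambda(R+1)\beta W\le\frac{3\tau}8.\tag{20}$$
Until the first reset, the control computed at time $t$ satisfies $\|u\|_{B_t}=\|U_t\|/\tau$. Hence no reset occurs.

Exchanging the order of summation, the definitions of $A_{j,t}$ and $B_t$ now give
$$\sum_tH_tv_t=\sum_s(I-M_s)e_s,\qquad\sum_tH_tu_t=\sum_s\big(I-B_{\nu(s)}^{-1}\big)M_se_s .$$
Since $g_t-\gamma_t=e_t-H_tv_t-H_tu_t$ and $B_T=I$, we obtain
$$\sum_tg_t-\Gamma=\sum_sB_{\nu(s)}^{-1}M_se_s=U_T.\tag{21}$$

**Regret.** By Lemma 1, Lemma 2(b) and the definition of $\lambda_t$,
$$\mathbb E[\mathrm{OPT}-\mathrm{ALG}]\le2\sum_t\mathrm{tr}(S_t^2H_t)+\mathbb E\Big[\sum_t\lambda_t+q\Big\|\sum_tg_t-\Gamma\Big\|_1\Big]+O(1+W).$$
The first term is $O(\tau L)$ by Proposition 1(a). On the good event, the bracket is $O(\tau+(R+1)\beta W)$ by (18), (20) and (21). On the complementary event, which has probability at most $2/T$, the bracket is $O(T)$. The regret is thus
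$$O\big(\tau L+(R+1)\beta W\big),\tag{22}$$
which gives the first claim.

At $\delta=(W/\sqrt{kT})^{\ell/(\ell+1)}$, both $\delta\sqrt{kT}$ and $W\delta^{-1/\ell}$ equal $\Phi_\ell$. If this value is raised to $k^{-1/2}$, they are at most $\sqrt T$ and $\Phi_\ell$, respectively. If it is lowered to $1$, both are at most $W$. This gives the second claim. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Proposition 2

**Part (a).** The second term of $\tau$ was used only in the last inequality of (20), to rule out resets. When $R=0$, there are no rounds and hence no resets. So (22) holds for every $W$, with $\tau=16m\delta\sqrt{kTL}$ and $\beta=\sqrt2/\delta$.

**Part (b).** Use the main instance of Section B.1 with $\ell=1$. The bound on $V$ is (9). If $k=T$, then $n=1$ and $V=\Omega(T)$.

Take $\alpha=V/(256D)\ge1$, so that $\Delta_1V=128D$. This instance does not depend on $W$, and (10) holds for all $W\le D$. The claim is trivial for $W=0$, so let $W>0$.

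By (11), $\mathcal L_0\le5D/4$. The first term on the right of (13) is then at most $1/4$, so
$$\mathcal L_0+\mathcal L_1\ge\frac{\alpha W}4=\frac{WV}{1024D}.$$
Applying (11) again, the regret under $\mathcal P$ is at least $WV/(1024D)-2D$. ∎
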